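\documentclass{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\title{The steps of the modulus of continuity of rough data}
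\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete modulus of continuity of $N$ labeled data points is a staircase
function with up to $\binom N2$ steps. We ask how many steps it has when the
data are noisy or rough. On any finite metric space, we bound the expected
number of steps by the expected product of the diameters of the data and of
their score. For rough Gaussian fields of Hurst index $H$, sampled at
quasi-uniform sites of an $n$-dimensional geodesic space, we show that the
number of steps has the exact order $N^{H/n}$. The staircase persists in the
infinite data limit: the modulus of continuity of such a field is almost surely
a devil's staircase, whose set of increase has Hausdorff dimension $H$ for
every $n$. Finally, we give a deterministic algorithm that computes the discrete
modulus of real-valued data exactly and at all scales. Its expected cost for
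these fields and sites is $\mathcal O(N\log N)$.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
D\"olz and Multerer \cite{DM25} measure the regularity of data values
$y_1,\dots,y_N$ at data sites $x_1,\dots,x_N$ by the \emph{discrete modulus of
continuity}
\begin{equation}\label{eq:dmoc}
\omega_N(t)=\max\big\{\|y_i-y_j\|: d(x_i,x_j)\le t\big\},\qquad t\ge0,
\end{equation}
and base an approximation theory on it. The function $\omega_N$ is a staircase,
and each step is produced by one pair of data points. Points that take part in
no step can be deleted without changing $\omega_N$. The number of steps
therefore governs the storage that $\omega_N$ needs and bounds how much of the
data it sees. It is also a lower bound for the cost of writing $\omega_N$ down.

For a linear function, every pair may produce a step. We show that irregular
data behave very differently. This includes both random fields used in the
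experiments of \cite{DM25}, namely the Wiener process and a Gaussian field on
the sphere.

\subsection{Literature review}
The fast algorithm for $\omega_N$ in \cite{DM25} is a heuristic and, as noted
there, is not covered by the consistency theory. The subsequent article
\cite{DMP26} gives an exact algorithm of quadratic cost and a minibatch
approximation. For monotone data on a uniform grid of an interval, computing
$\omega_N$ is the maximum consecutive subsums problem, which is subquadratically
equivalent to $(\min,+)$-convolution, see \cite{CMWW19}. For monotone integer
sequences with entries $\mathcal O(N)$, the latter can be solved at cost
$N^{3/2}$ up to logarithms \cite{CDXZ22}. Discarding whole blocks of pairs is a
familiar device, see \cite{GM00,BC23}. Our algorithm is of this kind, and the
new part is its analysis.

The steps of $\omega_N$ are the Pareto optimal points of a bicriteria problem:
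make $d(x_i,x_j)$ small and $\|y_i-y_j\|$ large. For linear objectives with $N$
independent random coefficients, smoothed analysis bounds the expected number of
Pareto optima by polynomials in $N$, see \cite{BV04,BRV07}. We borrow from
\cite{BV04} the idea of bounding their number through the gain between
consecutive optima. For pairs and Gaussian noise, we obtain a logarithmic
dependence on $N$, and we also treat strongly dependent data.

The modulus of continuity of a Gaussian field has mostly been studied as
$t\to0$, from L\'evy's theorem, see \cite{MP10}, to recent work such as
\cite{LZ26}. We know of no study of its points of increase. The closest results
concern the running maximum of fractional Brownian motion. Its persistence
exponent is due to Molchan \cite{Mol99}, and records are related to the expected
maximum in \cite{AGP18}. For sharp persistence asymptotics, see
\cite{Moe26,SP26}. Benigni, Cosco, Shapira and Wiese \cite{BCSW18} show that the
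record set has dimension $H$, and suggest studying records of fields on ordered
spaces. Their proof reduces records to a persistence probability by time
reversal. No such reduction is available for pairs in a metric space, and our
proofs use neither stationarity nor self-similarity.

\subsection{The approach taken}
We address the following questions.
\begin{enumerate}[label=(Q\arabic*)]
\item\label{Q1} How many steps does $\omega_N$ have for noisy or rough data?
\item\label{Q2} What remains of the staircase as $N\to\infty$?
\item\label{Q3} Can all steps be found without inspecting all pairs?
\end{enumerate}
If the pairs are sorted by distance, steps correspond to records of the
increments. Pushing the two values of a pair apart raises its increment at least
twice as fast as any other increment. If the law of the data tolerates such a
push, a record is unlikely to be broken narrowly. The margins of all records add
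up to the diameter of the data, so there are few records.

A direct use of this argument loses a factor $\sqrt{\log N}$. We remove it by
comparing near records at one scale with near records at coarser scales. The
matching lower bound rests on the fact that consecutive records are seldom far
apart.

\subsection{Contributions}
Let $K_N$ denote the number of steps of $\omega_N$.
\begin{enumerate}[label=(C\arabic*)]
\item We bound $\E K_N$ for vector-valued data with a smooth density on any
finite metric space (Theorem~\ref{thm:score}). For rough Gaussian fields with
decorrelated scales at quasi-uniform sites, $K_N$ has the order $N^{H/n}$ in
expectation and in probability (Theorem~\ref{thm:sharp}). For empirical sites,
this holds up to logarithms. This answers \ref{Q1}.
\item The modulus of continuity of a rough Gaussian field is almost surely
locally constant outside a closed set of Hausdorff dimension $H$
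(Theorem~\ref{thm:devil}). This answers \ref{Q2}.
\item A deterministic algorithm returns $\omega_N$ exactly for all real-valued
data. For rough Gaussian fields, its expected cost is $\mathcal O(N\log N)$ at
quasi-uniform sites and $\mathcal O(N\log^2N)$ at empirical sites
(Theorem~\ref{thm:cost}). This answers \ref{Q3}.
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:steps} treats arbitrary metric spaces.
Section~\ref{sec:rough} introduces rough fields and proves the main counting
lemma. We apply it to the number of steps in Section~\ref{sec:count}, to the
infinite data limit in Section~\ref{sec:limit} and to computation in
Section~\ref{sec:algo}. Section~\ref{sec:conclusion} concludes.

\section{Steps of the discrete modulus of continuity}\label{sec:steps}
Let $X_N=\{x_1,\dots,x_N\}$, $N\ge2$, be distinct points of a metric space, and
let the data values lie in $\R^m$ with a norm $\|\cdot\|$ and dual norm
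$\|\cdot\|_*$. We write $a^+=\max\{a,0\}$.

\begin{definition}
A number $t>0$ is a \emph{step} if its \emph{height}
$g_t=\omega_N(t)-\omega_N(t-)$ is positive. The number of steps is denoted by
$K_N$.
\end{definition}

\begin{example}\label{ex:linear}
If the sites $X_N\subset[0,1]$ have pairwise distinct distances and $y_i=x_i$,
then $K_N=\binom N2$. Such sites arise from arbitrarily small perturbations of
a uniform grid.
\end{example}

\begin{theorem}[Score bound for the number of steps]\label{thm:score}
Let $y=(y_1,\dots,y_N)$ have a positive density $\pi\in C^1(\R^{mN})$ with
$\int(1+|y|)(\pi+|\nabla\pi|)\,\mathrm dy<\infty$, and set
$s_i=-\nabla_{y_i}\log\pi(y)$. Then
\[
\E K_N\le\E\Big[\max_{i,j}\|y_i-y_j\|\cdot\max_{i,j}\|s_i-s_j\|_*\Big].
\]
\end{theorem}
\begin{proof}
Sort the index pairs $p=(i,j)$, $i<j$, by $d(x_i,x_j)$, breaking ties in a fixed
way, and set
\[
\chi_p(y)=\Big(\|y_i-y_j\|-\max_{(k,l)\prec p}\|y_k-y_l\|\Big)^+,
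\]
where an empty maximum is zero. Then $K_N\le\sum_p\one_{\{\chi_p>0\}}$, and
telescoping gives $\sum_p\chi_p=\max_{i,j}\|y_i-y_j\|$.

Let $v=(y_i-y_j)/\|y_i-y_j\|$, and let $V_p$ be the vector field with $i$-th
block $v$, $j$-th block $-v$ and all other blocks zero. Replacing $y$ by
$y+\theta V_p(y)$, $\theta>0$, increases $\|y_i-y_j\|$ by $2\theta$ and every
other $\|y_k-y_l\|$ by at most $\theta$. This and Euler's identity for the norm
show that, almost everywhere,
\[
\langle\nabla\chi_p,V_p\rangle\ge\one_{\{\chi_p>0\}},\qquad
\dv V_p=\frac{2(m-1)}{\|y_i-y_j\|}\ge0.
\]
Since $\chi_p$ is Lipschitz and $0\le\chi_p\le\|y_i-y_j\|$, the field
$\chi_pV_p$, extended by zero to $y_i=y_j$, is Lipschitz. Integration by parts
yields
\[
\Pb(\chi_p>0)\le\E\dv(\chi_pV_p)=\E\big[\chi_p\langle v,s_i-s_j\rangle\big]
\le\E\big[\chi_p\|s_i-s_j\|_*\big].
\]
It remains to sum over $p$.
\end{proof}

\begin{corollary}[Noisy data have few steps]\label{cor:noise}
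Let $y_i=f_i+\sigma\xi_i$ with $f_i\in\R$, $\sigma>0$ and independent standard
normal $\xi_i$. Then, on every metric space,
\[
\E K_N\le\frac{2\sqrt{2\log N}}{\sigma}\max_{i,j}|f_i-f_j|+8\log N+2.
\]
\end{corollary}
\begin{proof}
Here $s_i=\xi_i/\sigma$. The range $R=\max_i\xi_i-\min_i\xi_i$ satisfies
$\E R\le2\sqrt{2\log N}$ and, by the Gaussian Poincar\'e inequality,
$\Var R\le2$. Now use $\max|y_i-y_j|\le\max|f_i-f_j|+\sigma R$.
\end{proof}

\begin{remark}
Let $f_i=0$ and $d(x_i,x_j)=\max\{i,j\}$ for $i\ne j$. Then $k\ge2$ is a step
precisely if $y_k$ is the largest or the smallest of $y_1,\dots,y_k$. Hence
$\E K_N=\sum_{k=2}^N2/k$, so Theorem~\ref{thm:score} cannot be improved by more
than a factor $4$.
\end{remark}

\section{Rough Gaussian fields}\label{sec:rough}
\subsection{Assumptions and examples}
From now on, $(\X,d)$ is a compact geodesic metric space, scaled to diameter
$1$. We assume it to be Ahlfors $n$-regular: a probability measure $\mu$
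satisfies $cr^n\le\mu(B_r(x))\le Cr^n$ for all closed balls of radius $r\le1$.
Necessarily $n\ge1$. A set is \emph{$r$-separated} if its points have mutual
distances at least $r$. By comparison of volumes, such a set has at most
$C(R/r)^n$ points in a ball of radius $R\ge r$. For $r\le1$, a maximal one has
at least $cr^{-n}$ points.

Let $Y$ be a real Gaussian field on $\X$ with continuous paths, not necessarily
centered, and let $\Hc$ be the reproducing kernel Hilbert space of its
covariance. The data are $y_i=Y(x_i)$. We set
\[
\omega(t)=\max\{|Y(x)-Y(x')|:d(x,x')\le t\},\qquad\Lambda(r)=\log(e/r).
\]
Constants $c,C>0$ may change from line to line. They depend on $\X$, the law of
$Y$ and fixed parameters, but not on $N$ or on the scales considered.

\begin{definition}
The field $Y$ is \emph{rough of index} $H\in(0,1)$ if the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} $\E|Y(x)-Y(x')|^2\le Cd(x,x')^{2H}$ for all $x,x'\in\X$.
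\item\label{R2} For all $x\in\X$ and $r\in(0,1]$, there is $\psi_{x,r}\in\Hc$
with $\|\psi_{x,r}\|_\Hc\le Cr^{-H}$, $0\le\psi_{x,r}\le1=\psi_{x,r}(x)$, and
$\psi_{x,r}(z)=0$ for $d(x,z)\ge r$.
\end{enumerate}
It has \emph{decorrelated scales} if, in addition, for some $\gamma\in(0,H]$,
\begin{enumerate}[label=(R\arabic*),start=3]
\item\label{R3}
$|\Cov(Y(x)-Y(x'),Y(z)-Y(z'))|\le Cr^{H+\gamma}R^{H-\gamma}$ whenever
$d(x,x')\le r\le R$ and $d(z,z')\le R$.
\end{enumerate}
\end{definition}

We assume throughout that $Y$ is rough of index $H$. Condition \ref{R3} is used
only for the lower bound in Theorem~\ref{thm:sharp}.

\begin{example}
\begin{enumerate}
\item Let $\X\subset\R^n$ be a convex body. Let $Y$ be a centered Mat\'ern field,
with spectral density $f(\zeta)\asymp(1+|\zeta|)^{-n-2H}$, or a fractional
Brownian field, with $f(\zeta)=c|\zeta|^{-n-2H}$. To the latter we add an
independent standard normal constant, which changes no increment. For smooth
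compactly supported $\psi$, the spectral representation gives
$\|\psi\|_\Hc^2\le\psi(0)^2+C\int|\widehat\psi|^2/f$. Rescaling a fixed bump
function thus yields \ref{R2}. The covariance in \ref{R3} is at most
\[
C\int(r|\zeta|)^{H+\gamma}\min\{1,R|\zeta|\}\,|\zeta|^{-n-2H}\,\mathrm d\zeta
\le Cr^{H+\gamma}R^{H-\gamma}
\]
in absolute value for $\gamma=\min\{H,1-H\}/2$, which also gives \ref{R1}. The
Wiener process is the case $n=1$, $H=1/2$.
\item On $\mathbb S^2$, the centered field with covariance $e^{-\kappa d(x,z)}$,
$\kappa>0$, has index $1/2$. The kernel is Lipschitz, so \ref{R1} and \ref{R3}
hold with $\gamma=1/2$. On the unit sphere, its eigenvalues satisfy
$\lambda_0,\lambda_1>0$ and
$\lambda_\ell/\lambda_{\ell-2}=(\kappa^2+(\ell-2)^2)/(\kappa^2+(\ell+1)^2)$,
see \cite{LFR19}. Hence $\lambda_\ell\asymp(1+\ell)^{-3}$ and
$\Hc=W^{3/2,2}(\mathbb S^2)$. A smooth bump of radius $r$ has norm
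$\mathcal O(r^{-1/2})$ in this space.
\item All three conditions are preserved when a deterministic $H$-H\"older
function is added to $Y$.
\end{enumerate}
\end{example}

By the reproducing property, every $\psi\in\Hc$ satisfies
\begin{equation}\label{eq:rkhs}
\Big|\sum_ia_i\psi(z_i)\Big|^2\le\|\psi\|_\Hc^2\Var\Big(\sum_ia_iY(z_i)\Big).
\end{equation}
In particular, \ref{R2} implies that $(y_1,\dots,y_N)$ has a density. The next
lemma is standard. For the Gaussian inequalities used, see \cite{LT91}.

\begin{lemma}[Size of the modulus of continuity]\label{lem:size}
\begin{enumerate}[label=(\roman*)]
\item The function $\omega$ is subadditive and continuous. If every point of
$\X$ is within distance $h$ of $X_N$, then
$\omega(t)-4\omega(h)\le\omega_N(t)\le\omega(t)$ for all $t\ge0$.
\item For $r\in(0,1]$, we have $\E\,\omega(r)^2\le Cr^{2H}\Lambda(r)$ and
$\Pb\big(\omega(r)>Cr^H\Lambda(r)^{1/2}\big)\le r^{2n}$.
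\item There is $c_1>0$ with
$\Pb\big(\omega(r)\le c_1r^H\Lambda(r)^{1/2}\big)\le Cr^c$ for $r\in(0,1]$.
In particular, $\omega(1)>0$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Subadditivity follows by cutting geodesics, and it implies continuity since
$\omega(0+)=0$. For $t\ge2h$, passing to nearest sites gives
$\omega_N(t)\ge\omega(t-2h)-2\omega(h)\ge\omega(t)-4\omega(h)$. For $t<2h$, the
last expression is nonpositive.

(ii) The increments over distances at most $r$ have means and standard
deviations $\mathcal O(r^H)$. In their canonical metric, they are covered by
$Cu^{-2n/H}$ balls of radius $u\le1$. Dudley's entropy bound and Gaussian
concentration give both claims.

(iii) It suffices to consider small $r$. Take $2r$-separated points
$z_1,\dots,z_k$ with $k\ge cr^{-n}$ and points $z_i'$ with $d(z_i,z_i')=r$. Set
$U_i=Y(z_i)-Y(z_i')$. For $i\ne j$, \eqref{eq:rkhs} with $\psi_{z_i,r}$ gives
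$\Var(U_i-U_j)\ge cr^{2H}$. Sudakov's inequality and $|\E U_i|\le Cr^H$ yield
$\E\max_iU_i\ge2c_1r^H\Lambda(r)^{1/2}$. The claim follows by Gaussian
concentration.
\end{proof}

\subsection{Records in families of pairs}
For ordered pairs $p=(x,x')$ and $p'=(z,z')$ of points of $\X$, we write
\[
|p|=d(x,x'),\qquad\Delta_pf=f(x)-f(x'),\qquad
D(p,p')=\max\{d(x,z),d(x',z')\},
\]
and call $|p|$ the \emph{length} of $p$. Separation of pairs refers to the
metric $D$.

\begin{definition}
A \emph{family} is a finite, totally ordered set $\Pc$ of pairs, where neither
the set nor the order depends on $Y$. The \emph{margin} of $p\in\Pc$ is
\begin{equation}\label{eq:margin}
G_p=\Delta_pY-\max\big(\{0\}\cup\{\Delta_{p'}Y:p'\in\Pc,\ p'\prec p\}\big),
\end{equation}
and $p$ is a \emph{record} if $G_p>0$. The expected number of
\emph{$\delta$-near records} is
\[
A(\Pc,\delta)=\sum_{p\in\Pc}\Pb(G_p\ge-\delta).
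\]
\end{definition}

The margins of the records telescope, so that
\begin{equation}\label{eq:telescope}
\sum_{p\in\Pc}G_p^+\le\omega\big(\max_{p\in\Pc}|p|\big).
\end{equation}
Margins can only increase on passing to a subfamily. To bound the number of
records or near records, we may therefore split a family and add the bounds for
the parts. Suppose that each $p\in\Pc$ has at most $k$ members of $\Pc$,
including itself, at distance less than $r$. Then greedy coloring splits $\Pc$
into at most $k$ subfamilies that are $r$-separated. If $\Pc$ is
$\eps$-separated and $r\ge\eps$, we may take $k\le C(r/\eps)^{2n}$.

Fix $c_0\in(0,1]$ such that $\sigma_r=c_0r^H$ satisfies
$\sigma_r\|\psi_{x,r}\|_\Hc\le1/2$ for all $x$ and $r\le1$. Let $F_{p,r}$ be the
event that $p$ is a record and that the maximum in \eqref{eq:margin} is attained
by $0$ or by a pair $p'$ with $D(p,p')\ge r$.

\begin{lemma}[Pushing a pair apart]\label{lem:push}
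Let $p\in\Pc$ and $0<r\le|p|$. Then $G_p=\Gamma(\xi)$, where $\xi=\xi_{p,r}$ is
standard normal and $\Gamma$ is a random, continuous, piecewise linear function
that is independent of $\xi$ and has slopes in $[0,4\sigma_r]$. Moreover,
\begin{equation}\label{eq:ibp}
\sigma_r\Pb(F_{p,r})\le\E[\xi G_p^+].
\end{equation}
If $\Pc$ is $r$-separated, the slopes lie in $[\sigma_r,4\sigma_r]$.
\end{lemma}
\begin{proof}
Let $p=(x,x')$ and $\phi=\psi_{x,r}-\psi_{x',r}$, so that
$\|\sigma_r\phi\|_\Hc\le1$. After adjoining an independent normal variable to
the probability space, we find a standard normal $\xi$, jointly Gaussian with
$Y$, such that $\Cov(\xi,Y(\cdot))=\sigma_r\phi$. Then $Y'=Y-\xi\sigma_r\phi$ is
independent of $\xi$. Let $\Gamma(\theta)$ be the margin of $p$ for the field
$Y'+\theta\sigma_r\phi$.

We have $|\phi|\le1$ and $\Delta_p\phi=2$. If $p'=(z,z')$ satisfies
$D(p,p')\ge r$, then $\phi(z)\le0$ or $\phi(z')\ge0$, and so
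$\Delta_{p'}\phi\le1$. Now $\Gamma$ is the minimum of finitely many affine
functions, with slopes $2\sigma_r$ and $\sigma_r(2-\Delta_{p'}\phi)$,
$p'\prec p$. This proves the claims on the slopes. It also shows that
$(\Gamma^+)'(\xi)\ge\sigma_r\one_{F_{p,r}}$ almost surely. Finally,
$\E(\Gamma^+)'(\xi)=\E[\xi\Gamma^+(\xi)]$ by Gaussian integration by parts.
\end{proof}

The following lemma is our main tool. It holds for every order on the family.
We write $\overline\Phi(u)=\Pb(\xi\ge u)$ for the standard normal tail.

\begin{lemma}[Number of near records]\label{lem:near}
For each $\eta\in(0,1)$ there are $C,\beta>0$ with the following property. If
$\eps\in(0,1]$ and $\Pc$ is an $\eps$-separated family of pairs of length at
least $\eps^{1-\eta}$, then
\[
A(\Pc,\lambda\eps^H)\le C\lambda^\beta\eps^{-H}
\qquad\text{for all }\lambda\ge1.
\]
\end{lemma}
\begin{proof}
Set $w(r)=\eps^{-H}(r/\eps)^{2n/\eta}$ and $\beta=(2n+2n/\eta)/H$. Let $S$ be the
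supremum of $A(\Qc,\sigma_r)/w(r)$ over all $r\ge\eps$ and all $r$-separated
subfamilies $\Qc\subset\Pc$. Clearly $S\le|\Pc|<\infty$. Splitting such a $\Qc$
into $\lambda^{1/H}r$-separated subfamilies gives
\begin{equation}\label{eq:split}
A(\Qc,\lambda\sigma_r)\le C\lambda^{2n/H}S\,w(\lambda^{1/H}r)
=C\lambda^\beta S\,w(r),\qquad\lambda\ge1.
\end{equation}
In view of the case $r=\eps$, it suffices to prove $S\le C$.

If $r\ge\eps^{1-\eta}$, then
$A(\Qc,\sigma_r)\le|\Pc|\le C\eps^{-2n}\le Cw(r)$. Otherwise,
Lemma~\ref{lem:push} applies to each $p$ in the family $\Qc$, and the slopes of
$\Gamma$ lie in $[\sigma_r,4\sigma_r]$. Let $u$ be the zero of $\Gamma$, which
is independent of $\xi$. Since $G_p\ge-\sigma_r$ forces $\xi\ge u-1$, we have
for every integer $L\ge1$ that
\[
\Pb(G_p\ge-\sigma_r)\le\Pb(u\le L)+\sum_{k>L}\overline\Phi(k-2)\,\Pb(u\le k).
\]
The lower bound on the slopes gives $G_p^+\ge\sigma_r(\xi-u)^+$. The upper bound
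shows that $u\le k$ and $\xi\ge0$ together imply $G_p\ge-4k\sigma_r$. Therefore
\[
\Pb(u\le L)\le\frac{\E G_p^+}{\sigma_r\E(\xi-L)^+},\qquad
\Pb(u\le k)\le2\Pb(G_p\ge-4k\sigma_r).
\]
We sum over $p\in\Qc$ and use \eqref{eq:telescope} and \eqref{eq:split} to find
\[
A(\Qc,\sigma_r)\le C_Lr^{-H}+CS\,w(r)\sum_{k>L}k^\beta\,\overline\Phi(k-2),
\]
where $C$ does not depend on $L$. Fix $L$ so large that the last term is at most
$Sw(r)/2$. As $r^{-H}\le w(r)$, the two cases give $S\le\max\{C,C_L+S/2\}$.
Hence $S\le\max\{C,2C_L\}$.
\end{proof}

\section{The number of steps for rough data}\label{sec:count}
Let $q_N=\min_{i\ne j}d(x_i,x_j)$ be the separation distance. We say that $X_N$
is of \emph{type} $(h,M)$, $h\le1$, if every ball of radius $h$ contains at
least one and at most $M$ sites. Then $ch^{-n}\le N\le CMh^{-n}$. As in
\cite{DM25}, two cases are of particular interest.
\begin{itemize}
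\item \emph{Quasi-uniform sites} are of type $(h,M)$ with
$h\asymp q_N\asymp N^{-1/n}$ and $M\le C$, uniformly in $N$.
\item \emph{Empirical sites} are drawn from $\mu$, independently of each other
and of $Y$. By Chernoff and union bounds, with probability
$1-\mathcal O(N^{-2})$ they are of type $(h,M)$ with
\begin{equation}\label{eq:empirical}
h=C(\log N/N)^{1/n},\qquad M\le C\log N,\qquad q_N\ge N^{-4/n}.
\end{equation}
\end{itemize}
Let $\Pc_N$ be the family of all ordered pairs of distinct sites, sorted by
length with ties broken in a fixed way. Every step is the length of a record of
$\Pc_N$.

\subsection{Upper bound}
\begin{theorem}[Upper bound for the number of steps]\label{thm:upper}
If $X_N$ is of type $(h,M)$, then
\[
\E K_N\le CM^2\big(h^{-H}+\Lambda(q_N)^2\big).
\]
\end{theorem}
\begin{proof}
For $r\le h$, every subfamily of $\Pc_N$ splits into at most $M^2$ subfamilies
that are $r$-separated. By Lemma~\ref{lem:near} with $\eps=h$ and $\eta=1/2$,
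the pairs of length at least $\sqrt h$ contribute at most $CM^2h^{-H}$ records
in expectation.

For the shorter pairs, consider an $r$-separated family $\Qc$ with lengths in
$[r,R]$, $R\le1$. Here $F_{p,r}=\{G_p>0\}$ and $|\Qc|\le Cr^{-2n}$. By
\eqref{eq:ibp}, \eqref{eq:telescope}, the Cauchy--Schwarz inequality and
Lemma~\ref{lem:size}(ii),
\[
\sum_{p\in\Qc}\Pb(G_p>0)
\le\sigma_r^{-1}\E\Big[\omega(R)\max_{p\in\Qc}|\xi_{p,r}|\Big]
\le C(R/r)^H\Lambda(r).
\]
Thus the lengths in $[h,\sqrt h)$ contribute at most
$CM^2h^{-H/2}\Lambda(h)\le CM^2h^{-H}$. The remaining lengths lie in the
intervals $[r,2r)$ with $r=2^{-j}h>q_N/2$, $j\ge1$. There are at most
$C\Lambda(q_N)$ of these, and each contributes at most $CM^2\Lambda(q_N)$.
\end{proof}

\subsection{Exact order for quasi-uniform data sites}
\begin{theorem}[Exact order of the number of steps]\label{thm:sharp}
Let $Y$ be rough of index $H$ with decorrelated scales, and let the sites be
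quasi-uniform. Then, for all sufficiently large $N$,
\[
cN^{H/n}\le\E K_N\le CN^{H/n}.
\]
Moreover,
$\lim_{\delta\to0}\liminf_{N\to\infty}
\Pb\big(\delta\le N^{-H/n}K_N\le\delta^{-1}\big)=1$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and Markov's inequality.
For the lower bounds, we show that the squared heights of the steps have a small
sum. Let $a=h^{\gamma/2}$, with $N$ so large that $a>3h$, and let
$\Lc=\{p\in\Pc_N:|p|\ge a\}$. All margins are taken in $\Pc_N$. Splitting $\Lc$
and applying Lemma~\ref{lem:near} with $\eta=1-\gamma/2$ gives
\begin{equation}\label{eq:long}
\sum_{p\in\Lc}\Pb(G_p\ge-\lambda h^H)\le C\lambda^\beta h^{-H},
\qquad\lambda\ge1.
\end{equation}
Since $(G+s)^+\le G^++s\one_{\{G\ge-s\}}$ for $s\ge0$, this and
\eqref{eq:telescope} imply
\begin{equation}\label{eq:shifted}
\sum_{p\in\Lc}\E(G_p+\lambda h^H)^+\le C\lambda^{\beta+1},\qquad\lambda\ge1.
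\end{equation}

\emph{Step 1: consecutive records are seldom far apart.} We claim that
\begin{equation}\label{eq:far}
\sum_{p\in\Lc}\Pb(F_{p,r})\le Cr^{-H}(r/h)^{\gamma/2},\qquad h\le r\le a.
\end{equation}
Apply Lemma~\ref{lem:push} and set $L=\lceil(r/h)^{\gamma/2}\rceil$. As $\Gamma$
is nondecreasing and independent of $\xi$,
\[
\sigma_r\Pb(F_{p,r})\le L\,\E G_p^+
+\sum_{k>L}k\,\overline\Phi(k-1)\,\E\Gamma(k)^+.
\]
On the event $\xi\ge0$, we have $\Gamma(k)\le G_p+4k\sigma_r$. Hence
$\E\Gamma(k)^+\le2\E(G_p+4k\sigma_r)^+$. For $k>L$, we have
$r/h\le k^{2/\gamma}$ and so $4k\sigma_r\le4k^{1+2H/\gamma}h^H$. By
\eqref{eq:shifted}, $\sum_{p\in\Lc}\E\Gamma(k)^+$ is then bounded by a constant
times a fixed power of $k$. Summation over $p$ gives
$\sigma_r\sum_{p\in\Lc}\Pb(F_{p,r})\le CL+C$, which is \eqref{eq:far}.

\emph{Step 2: the sum $V=\sum_{t\ge a}g_t^2$ satisfies $\E V\le Ch^H$.} For
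$p=(x,x')\in\Lc$, move a distance $2h$ from $x$ along a geodesic to $x'$, and
let $x''$ be a site nearest to the point reached. Then $d(x,x'')\le3h$ and
$0<d(x'',x')\le|p|-h$. Setting $W_p=Y(x)-Y(x'')$, we obtain
$\Delta_pY-\omega_N(|p|-)\le W_p$.

Let $p_1\prec\dots\prec p_l$ be the records of a given length $t\ge a$. Their
margins add up to $g_t$, and their partial sums satisfy
$\sum_{i\le k}G_{p_i}=\Delta_{p_k}Y-\omega_N(t-)\le W_{p_k}$. Since
$g_t^2\le2\sum_kG_{p_k}\sum_{i\le k}G_{p_i}$, it follows that
\begin{equation}\label{eq:V}
V\le2\sum_{p\in\Lc}G_p^+W_p.
\end{equation}
The data have a density, and both orientations of $(x'',x')$ precede $p$. So the
maximum in \eqref{eq:margin} is almost surely positive and attained by a unique
pair $p^*$. The function $G_p^+$ of the data is Lipschitz, and Gaussian
integration by parts gives
\[
\E[G_p^+W_p]=\E W_p\,\E G_p^++\E\big[\one_{\{G_p>0\}}\varrho(p,p^*)\big],
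\qquad\varrho(p,p')=\Cov(W_p,\Delta_pY-\Delta_{p'}Y).
\]
Here $|\E W_p|\le Ch^H$ by \ref{R1}. The difference $\Delta_pY-\Delta_{p'}Y$
consists of two increments over distances at most $D(p,p')$, so \ref{R3} yields
\[
|\varrho(p,p')|\le Ch^{H+\gamma}\max\{h,D(p,p')\}^{H-\gamma}.
\]
Let $r$ run through the numbers $2^jh\le a$, $j\ge0$. On the event $G_p>0$,
\[
\max\{h,D(p,p^*)\}^{H-\gamma}\le h^{H-\gamma}
+2\sum_rr^{H-\gamma}\one_{F_{p,r}}+\one_{F_{p,a}}.
\]
We insert these bounds into \eqref{eq:V} and use \eqref{eq:telescope},
\eqref{eq:long} and \eqref{eq:far}. Since $a^{-H}\le h^{-\gamma/2}$, the result
is
\[
\E V\le Ch^H+Ch^{H+\gamma}\Big(h^{-\gamma}
+h^{-\gamma}\sum_r(r/h)^{-\gamma/2}+a^{-H}h^{-\gamma/2}\Big)\le Ch^H.
\]

\emph{Step 3: conclusion.} The total height
$T=\sum_{t\ge a}g_t=\omega_N(1)-\omega_N(a-)$ satisfies
$\omega(1)-5\omega(a)\le T\le\omega(1)$ by Lemma~\ref{lem:size}(i). Hence
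$T\to\omega(1)$ in $L^1$. The Cauchy--Schwarz inequality gives $T^2\le K_NV$ and
then $(\E T)^2\le\E K_N\,\E V$. This proves $\E K_N\ge ch^{-H}$. Finally,
$K_N\le\delta h^{-H}$ forces $T^2\le\sqrt\delta$ or $V\ge h^H/\sqrt\delta$, so
\[
\limsup_{N\to\infty}\Pb(K_N\le\delta h^{-H})
\le\Pb\big(\omega(1)^2\le\sqrt\delta\big)+C\sqrt\delta.
\]
The right-hand side tends to zero with $\delta$ by Lemma~\ref{lem:size}(iii).
\end{proof}

\begin{remark}
Keeping one pair for each step leaves at most $2K_N$ data points with the same
discrete modulus of continuity. In expectation, $\mathcal O(N^{1/2})$ points thus
suffice for the Wiener process, and $\mathcal O(N^{1/4})$ points for the
exponential covariance on $\mathbb S^2$.
\end{remark}

\subsection{Empirical data sites}
\begin{corollary}[Number of steps for empirical data sites]
For empirical sites, with probability tending to one,
\[
N^{H/n}(\log N)^{-2}\le K_N\le N^{H/n}(\log N)^2.
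\]
\end{corollary}
\begin{proof}
Condition on sites satisfying \eqref{eq:empirical}. Theorem~\ref{thm:upper}
gives $\E K_N=o(N^{H/n}\log^2N)$, and Markov's inequality yields the upper bound.
By Lemma~\ref{lem:size}(i), every step has height at most $4\omega(h)$, so
$K_N\ge\omega(1)/(4\omega(h))-1$. The lower bound now follows from
Lemma~\ref{lem:size}(ii), (iii) and $H/n+1/2<2$.
\end{proof}

\section{The infinite data limit}\label{sec:limit}
The next lemma counts the pairs that nearly attain the modulus of continuity. It
is also used in Section~\ref{sec:algo}.

\begin{lemma}[Number of almost extremal pairs]\label{lem:extremal}
Fix $b\ge1$. Let $\eps\in(0,1]$, and let $Z\subset\X$ have at most $b$ points in
each ball of radius $\eps$. Call $p\in Z\times Z$ \emph{almost extremal} if
$\Delta_pY\ge\omega(|p|)-14\,\omega(\eps)$.
\begin{enumerate}[label=(\roman*)]
\item For fixed $\eta\in(0,1)$ and $\beta$ as in Lemma~\ref{lem:near}, the
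expected number of almost extremal pairs of length at least $\eps^{1-\eta}$ is
at most $C\Lambda(\eps)^{\beta/2}\eps^{-H}$.
\item The expected number of all almost extremal pairs is at most $C\eps^{-n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:size}(ii), $14\,\omega(\eps)\le\lambda\eps^H$ with
$\lambda=C\Lambda(\eps)^{1/2}\ge1$, except on an event of probability at most
$\eps^{2n}$. Since $|Z|^2\le C\eps^{-2n}$, that event contributes
$\mathcal O(1)$ to both expectations. It therefore suffices to count the pairs
with
\begin{equation}\label{eq:almost}
\Delta_pY\ge\omega(|p|)-\lambda\eps^H.
\end{equation}

(i) In any family sorted by length, \eqref{eq:almost} implies
$G_p\ge-\lambda\eps^H$. Split the pairs in question into at most $b^2$
subfamilies that are $\eps$-separated, and apply Lemma~\ref{lem:near}.

(ii) Let $t=|p|\in(R\eps,\sqrt\eps)$. Then $\Lambda(\eps)\le2\Lambda(t)$, so a
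sufficiently large constant $R$ ensures
$\lambda\eps^H\le\frac12c_1t^H\Lambda(t)^{1/2}$. Hence \eqref{eq:almost} forces
\[
\omega(t)\le c_1t^H\Lambda(t)^{1/2}
\qquad\text{or}\qquad
\Delta_pY\ge\tfrac12c_1t^H\Lambda(t)^{1/2}.
\]
By Lemma~\ref{lem:size}(iii) and \ref{R1}, this has probability at most
$C\eps^\theta$ for some $\theta>0$. Set $\eta=\min\{1/2,\theta/n\}$. At most
$C\eps^{-n}$ pairs have length at most $R\eps$. At most $C\eps^{-n-n\eta}$ pairs
have length in $(R\eps,\eps^{1-\eta})$, and these contribute at most
$C\eps^{-n}$ in expectation. The remaining pairs are covered by (i), since
$H<1\le n$.
\end{proof}

\begin{theorem}[The modulus of continuity is a devil's staircase]%
\label{thm:devil}
Let $Y$ be rough of index $H$, and let $\mathcal I\subset[0,1]$ be the closed
set of points in no neighborhood of which $\omega$ is constant. Almost surely,
$\mathcal I$ has Hausdorff dimension $H$. In particular, $\omega$ is continuous
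and nonconstant, but locally constant on an open set of full Lebesgue measure.
\end{theorem}
\begin{proof}
The lower bound is obtained as for record times, compare \cite{MP10,BCSW18}. By
Lemma~\ref{lem:size}(ii), the Borel--Cantelli lemma and subadditivity, $\omega$
is almost surely $\alpha$-H\"older for every $\alpha<H$. It maps $\mathcal I$
onto the nondegenerate interval $[0,\omega(1)]$. Hence
$\dim\mathcal I\ge\alpha$.

For the upper bound, fix $t_0>0$. Let $\eps=2^{-j}$ be small, and let $Z$ be a
maximal $\eps$-separated subset of $\X$. The set $\mathcal I\cap[t_0,1]$ is
covered by those intervals $I=[k\eps,(k+1)\eps]\subset[t_0/2,1]$,
$k\in\mathbb N$, on which $\omega$ is not constant. For such an interval, a pair
$p$ attaining $\omega((k+1)\eps)$ satisfies $|p|\in I$ and, suitably oriented,
$\Delta_pY=\omega(|p|)$. Moving its endpoints to nearest points of $Z$ yields a
pair $p'$ with $\big||p'|-|p|\big|\le2\eps$ and
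\[
\Delta_{p'}Y\ge\omega(|p|)-2\omega(\eps)\ge\omega(|p'|)-4\omega(\eps).
\]
Thus $p'$ is almost extremal and has length at least $\sqrt\eps$. Each $p'$
arises from at most six intervals. By Lemma~\ref{lem:extremal}(i), the expected
number of intervals is at most $Cj^{\beta/2}2^{jH}$. Markov's inequality and the
Borel--Cantelli lemma show that $\mathcal I\cap[t_0,1]$ almost surely has upper
box dimension at most $H$. Letting $t_0\to0$ along a sequence completes the
proof.
\end{proof}

\begin{remark}
For the Wiener process, L\'evy's theorem gives
$\omega(t)\sim\sqrt{2t\log(1/t)}$ as $t\to0$. Nevertheless, $\omega'=0$ almost
everywhere, and all growth takes place on a set of dimension $1/2$. For every
rough field and every $t\notin\mathcal I$, the term $\omega(t)-\omega(t-r)$ in
the consistency estimate \cite[Theorem~3.6]{DM25} vanishes for small $r$.
\end{remark}

\section{Exact computation of the discrete modulus of continuity}%
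\label{sec:algo}
Let $X_N$ be of type $(h,M)$, and set $\eps_j=2^{-j}$ and
$J=\lfloor\log_2(1/h)\rfloor$. We use a cluster tree, that is, nested partitions
$\mathcal T_0=\{X_N\},\mathcal T_1,\dots,\mathcal T_J$ of $X_N$. Each cluster
$\tau\in\mathcal T_j$ must have a center $z_\tau\in\tau$ with
$\tau\subset B_{\eps_j}(z_\tau)$, and each ball of radius $\eps_j$ may contain
at most $b=\mathcal O(1)$ centers of level $j$. The tree depends only on the
sites.

To obtain such a tree, take nested maximal $\eps_j/2$-separated sets
$Z_1\subset\dots\subset Z_J\subset X_N$. Link each site to a nearest point of
$Z_J$, and each point of $Z_{j+1}$ to a nearest point of $Z_j$. This is the
standard hierarchy of nets, which costs $\mathcal O(N\log N)$ to build, compare
\cite{HM06}.

Algorithm~\ref{alg:exact} works with \emph{blocks} $\tau\times\tau'$ of pairs.
It discards a block as soon as another block offers shorter pairs and an
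increment that is at least as large. It uses no knowledge of $H$ or of the law
of the data.

\begin{algorithm}[htb]
\caption{Exact discrete modulus of continuity.}\label{alg:exact}
\begin{algorithmic}
\State \textbf{Input:} cluster tree $\mathcal T_0,\dots,\mathcal T_J$, data
values $y_1,\dots,y_N\in\R$
\State \textbf{Output:} all steps of $\omega_N$ and its values there
\State Compute $\max_\tau y$ and $\min_\tau y$ for all clusters, and set
$\mathcal B_0=\{X_N\times X_N\}$
\For{$j=0,\dots,J$}
\State For $\nu=\tau\times\tau'\in\mathcal B_j$, set
$d_\nu=d(z_\tau,z_{\tau'})$ and $u_\nu=\max_\tau y-\min_{\tau'}y$
\State Set $\mathcal S_j=\{\nu\in\mathcal B_j:u_\nu>u_{\nu'}\text{ for all }
\nu'\in\mathcal B_j\text{ with }d_{\nu'}<d_\nu-4\eps_j\}$
\State If $j<J$, let $\mathcal B_{j+1}$ consist of the blocks of level $j+1$
contained in a block of $\mathcal S_j$
\EndFor
\State Sort all pairs $(x_i,x_k)$ in the blocks of $\mathcal S_J$ by length
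\State \Return the running maximum of $y_i-y_k$ as a function of the length
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness and cost of Algorithm~\ref{alg:exact}]%
\label{thm:cost}
For all real-valued data, Algorithm~\ref{alg:exact} returns $\omega_N$ exactly.
If $y_i=Y(x_i)$ for a rough field $Y$, its expected cost is
$\mathcal O(M^2h^{-n}\log N)$. This is $\mathcal O(N\log N)$ for quasi-uniform
sites and $\mathcal O(N\log^2N)$ for sites satisfying \eqref{eq:empirical}.
\end{theorem}
\begin{proof}
Call a pair in $X_N\times X_N$ \emph{critical} if its increment exceeds the
increments of all strictly shorter pairs. Pairs of length zero are critical. For
each $t\ge0$, a shortest pair attaining $\omega_N(t)$ is critical. The lengths
of the pairs in a block $\nu$ of level $j$ differ from $d_\nu$ by at most
$2\eps_j$, and $u_\nu$ is their largest increment. So if
$d_{\nu'}<d_\nu-4\eps_j$, all pairs in $\nu'$ are shorter than all pairs in
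$\nu$. A block containing a critical pair is therefore never discarded, which
proves correctness.

For the cost, let $\nu=\tau\times\tau'\in\mathcal S_j$, $p=(z_\tau,z_{\tau'})$
and $\eps=\eps_j\ge h$. We show that $p$ is almost extremal. If $|p|<7\eps$,
then $\Delta_pY\ge-\omega(|p|)\ge\omega(|p|)-14\,\omega(\eps)$. Otherwise, a
critical pair attaining $\omega_N(|p|-7\eps)$ lies in a block
$\nu'\in\mathcal B_j$ with $d_{\nu'}\le d_\nu-5\eps$. Since $\nu$ was kept,
$u_\nu>u_{\nu'}\ge\omega_N(|p|-7\eps)$. With Lemma~\ref{lem:size}(i), we find
\[
\Delta_pY\ge u_\nu-2\omega(\eps)
\ge\omega(|p|-7\eps)-6\omega(\eps)\ge\omega(|p|)-13\,\omega(\eps).
\]
Lemma~\ref{lem:extremal}(ii), applied to the centers of level $j$, now gives
$\E|\mathcal S_j|\le C2^{jn}$.

Each cluster has $\mathcal O(1)$ children, so
$|\mathcal B_{j+1}|\le C|\mathcal S_j|$. The set $\mathcal S_j$ is found at cost
$\mathcal O(|\mathcal B_j|\log N)$ by sorting the blocks by $d_\nu$ and sweeping
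once. Clusters of level $J$ contain $\mathcal O(M)$ sites, so the final sort
involves $\mathcal O(M^2|\mathcal S_J|)$ pairs. The cluster extrema cost
$\mathcal O(N)$ from the bottom up. Adding these costs and using
$2^J\le1/h$ and $N\le CMh^{-n}$ proves the bound.
\end{proof}

\begin{remark}
Some assumption on the data is needed for the cost bound. By
Example~\ref{ex:linear}, the output alone can have quadratic size, even for
linear data at quasi-uniform sites.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The discrete modulus of continuity of irregular data depends on few data points.
For rough Gaussian fields with decorrelated scales at quasi-uniform sites, its
number of steps has the order $N^{H/n}$. Its limit is a devil's staircase that
increases on a set of dimension $H$. The scarcity of almost extremal pairs also
allows an exact computation at all scales with expected cost
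$\mathcal O(N\log N)$. For such data, the interpolation error bounds of
\cite{DM25} can thus be evaluated rigorously at near-linear cost.

Apart from Theorem~\ref{thm:score}, our probabilistic results concern
real-valued Gaussian data. We have not removed the logarithms for empirical
sites, and we leave open whether $N^{-H/n}K_N$ converges in distribution, for
instance for the Wiener process on uniform grids.

\end{document}
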